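# A short proof of the extreme-scenario theorem for robust resource-constrained project scheduling

Claude

*Autonomous unpublished manuscript*

This paper gives a simpler proof of a theorem of Artigues, Leus and Talla Nobibon: when each activity duration ranges independently over a finite set or a closed bounded interval, the maximum absolute regret in makespan of an earliest-start policy is attained in a scenario where every duration equals its lower or its upper bound. The original proof takes a minimal counterexample and distinguishes four cases. The proof given here is a single chain of three inequalities, obtained by applying the classical cancellation argument for linear objectives to two suitably chosen paths. It also shows that some worst-case scenario has maximum durations along one path and minimum durations elsewhere.

**Keywords:** project scheduling, RCPSP, minimax regret, extreme scenarios.

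## 1 Introduction

The resources of a project often have to be allocated before the durations of its activities are known. If no reliable probabilities are available, an allocation can be judged by its *regret*: the amount by which its makespan exceeds the makespan achievable with advance knowledge of the durations. *Robust optimization* [11] looks for decisions whose largest possible regret is small.

Artigues et al. [2] apply this criterion to the resource-constrained project scheduling problem (RCPSP). Their Theorem 1 says that the maximum absolute regret of an earliest-start policy is reached in an extreme duration scenario. Their mixed-integer formulation for the maximum regret and the iteration bound for their scenario-relaxation algorithm both rest on this result. Convexity does not give the theorem, since the regret is a difference of two makespans and is in general not convex in the durations.

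This article makes two contributions: (1) we prove the theorem in full generality without a case distinction or a minimal counterexample; and (2) from the same proof, we obtain a formula for the maximum regret with one term per path.

The text proceeds as follows. Earlier work on worst-case scenarios is reviewed in Section 2, and Section 3 contains the definitions. The proof is given in Section 4, followed by the formula and an example (Section 5). Section 6 concludes.

## 2 Worst-case scenarios in robust optimization

Suppose that a solution is a subset of a ground set, and that its cost is the sum of the interval-valued costs of its elements. Its regret is then largest when its own elements have maximum cost and all others have minimum cost, because elements shared with a competing solution cancel. Yaman et al. [13] show this for spanning trees, and Aissi et al. [1] survey the general case. A makespan is a maximum of such sums, so the result does not apply to it as it stands.

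Scenarios of the same shape are known in scheduling. Kouvelis et al. [10] and Averbakh [3] use scenarios determined by a critical path for flow shops with two machines and with two jobs, respectively. Xu et al. [12] and Gao et al. [8] obtain extreme worst-case scenarios for parallel machines. For projects without resource constraints, Dubois et al. [6] and Fortin et al. [7] compute bounds on activity floats from scenarios induced by paths, and Conde [5] studies a regret version of the critical-path method.

Neither the path-induced scenario nor the cancellation is therefore new. What we supply is a direct reduction of the theorem of [2] to that cancellation. For general earliest-start policies, the only earlier proof known to us is the one in [2]. None of the results cited in this section is assumed below.

## 3 Definitions and problem statement

We recall the model of [2]: the project (Section 3.1), the policies (Section 3.2) and the regret (Section 3.3).

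### 3.1 Project scheduling

A project has activities $V=\{0,1,\dots,n+1\}$ and precedence constraints given by a strict partial order $E$ on $V$, in which the dummy activity $0$ comes first and the dummy activity $n+1$ comes last. Each resource type $k$ has availability $b_k$, of which activity $i$ needs $b_{ik}\le b_k$ units while it runs. The dummies take no time and need no resources.

The duration of activity $i$ belongs to a non-empty set $P_i\subset\mathbb R_+$, either finite or a closed bounded interval, with least element $p_i^{\min}$ and greatest element $p_i^{\max}$. A *scenario* is a vector $\mathbf p\in\mathcal P=P_0\times\dots\times P_{n+1}$. It is *extreme* if $p_i\in\{p_i^{\min},p_i^{\max}\}$ for each $i$. For $C\subseteq V$, we write $\mathbf p(C)=\sum_{i\in C}p_i$, and we define the extreme scenario $\mathbf p^C$ by

$$
p_i^C=\begin{cases}p_i^{\max}&\text{if } i\in C,\\ p_i^{\min}&\text{if } i\notin C.\end{cases}
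$$

### 3.2 Scheduling policies

An *earliest-start policy* (ES-policy) resolves all resource conflicts by means of extra precedence constraints [4, 9]. It is specified by a *sufficient selection*: a set $X\subseteq (V\times V)\setminus E$ such that the graph $G(V,E\cup X)$ is acyclic and $\sum_{i\in F}b_{ik}\le b_k$ for every $k$ and every antichain $F$ of its transitive closure. The set $\mathcal X$ of sufficient selections is finite and non-empty, and does not depend on the durations.

A *path of $X$* is the node set of a directed path from $0$ to $n+1$ in $G(V,E\cup X)$. We write $\mathcal C(X)$ for the collection of these paths. The policy starts each activity as soon as its predecessors in this graph have finished. The makespan of $X$ and the optimal makespan in scenario $\mathbf p$ are

$$
s_{n+1}(X,\mathbf p)=\max_{C\in\mathcal C(X)}\mathbf p(C)
\qquad\text{and}\qquad
s^*_{n+1}(\mathbf p)=\min_{Y\in\mathcal X}s_{n+1}(Y,\mathbf p). \tag{1}
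$$

The second expression is the one used in [2]. The Appendix checks that our proof also works if the optimum is taken directly over feasible schedules.

### 3.3 Problem statement

The *absolute regret* of $X\in\mathcal X$ in scenario $\mathbf p$ is

$$
\rho(X,\mathbf p)=s_{n+1}(X,\mathbf p)-s^*_{n+1}(\mathbf p),
$$

and its *maximum regret* is $\rho^{\max}(X)=\sup_{\mathbf p\in\mathcal P}\rho(X,\mathbf p)$. We have to show that an extreme scenario attains this supremum.

## 4 Extreme duration scenarios

The second assertion below is Theorem 1 of [2].

**Theorem 1.** *Let $X\in\mathcal X$ and $\mathbf p\in\mathcal P$, and let $C$ be a longest path of $X$ under $\mathbf p$. Then $\rho(X,\mathbf p)\le\rho(X,\mathbf p^C)$. Consequently, the maximum absolute regret of every ES-policy is attained in an extreme scenario.*

**Proof:** Write $\mathbf q=\mathbf p^C$. Let $Y\in\mathcal X$ be optimal for $\mathbf p$, and let $D$ be a longest path of $Y$ under $\mathbf q$. Then

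$$
\rho(X,\mathbf p)\;\le\;\mathbf p(C)-\mathbf p(D)\;\le\;\mathbf q(C)-\mathbf q(D)\;\le\;\rho(X,\mathbf q). \tag{2}
$$

The first inequality holds because $\mathbf p(C)=s_{n+1}(X,\mathbf p)$ and $\mathbf p(D)\le s_{n+1}(Y,\mathbf p)=s^*_{n+1}(\mathbf p)$. The second holds because the activities in $C\cap D$ cancel, while $q_i\ge p_i$ on $C\setminus D$ and $q_i\le p_i$ on $D\setminus C$. The third holds because $\mathbf q(C)\le s_{n+1}(X,\mathbf q)$ and $\mathbf q(D)=s_{n+1}(Y,\mathbf q)\ge s^*_{n+1}(\mathbf q)$.

Every scenario is thus dominated by one of the finitely many extreme scenarios, so one of these attains $\rho^{\max}(X)$. $\square$

The simplification comes from choosing the policy $Y$ in the *old* scenario but its path $D$ in the *new* one. The proof in [2] starts from a worst-case scenario with the fewest non-extreme durations, and chooses both longest paths in that scenario. It then moves one duration and follows both makespans through four cases, according to which of the two paths contain the activity. In two of these cases, the longest path of the competing policy may change. With $D$ chosen as above, no such change has to be followed: the outer inequalities of (2) are read off from (1), and all durations move at once. The existence of a worst-case scenario, which for intervals otherwise calls for a compactness argument, becomes part of the conclusion.

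The chain also shows why the relative regret behaves differently. Activities in $C\cap D$ cancel from the difference $\mathbf p(C)-\mathbf p(D)$ but not from the ratio $\mathbf p(C)/\mathbf p(D)$. Section 3.5 of [2] indeed contains an instance in which no extreme scenario maximizes the relative regret.

## 5 Evaluation of the maximum regret by paths

We derive a formula for $\rho^{\max}(X)$ in Section 5.1 and illustrate it in Section 5.2.

### 5.1 A path formula

**Corollary 1.** *For every $X\in\mathcal X$,*

$$
\rho^{\max}(X)=\max_{C\in\mathcal C(X)}\Big\{\sum_{i\in C}p_i^{\max}-s^*_{n+1}(\mathbf p^C)\Big\},
$$

*and the maximum may be restricted to inclusion-maximal paths.*

**Proof:** The term for any path $C$ is at most $\rho(X,\mathbf p^C)\le\rho^{\max}(X)$. Conversely, let $\mathbf p$ be any scenario. Since durations are non-negative, the longest path $C$ in Theorem 1 can be taken inclusion-maximal. By (2),

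$$
\rho(X,\mathbf p)\le\mathbf q(C)-\mathbf q(D)\le\mathbf q(C)-s^*_{n+1}(\mathbf q),
$$

and the right-hand side is the term for $C$. $\square$

The formula does not give a polynomial-time algorithm: the number of paths can be exponential, and each term involves a deterministic RCPSP instance.

### 5.2 Example project

The example project of [2] has five non-dummy activities, with $(2,3)$ as the only precedence constraint among them. They need $1,2,1,2,1$ units of a single resource with availability $3$. Their duration sets are $\{1,2,8\}$, $\{2,3\}$, $\{2\}$, $\{1,3\}$ and $\{1,2\}$, so there are $16$ extreme scenarios. The sufficient selection $X=\{(4,2),(2,5)\}$ has three inclusion-maximal paths, which are listed in Table 1.

| $C$ | $\mathbf p^C$ | $\sum_{i\in C}p_i^{\max}$ | $s^*_6(\mathbf p^C)$ | difference |
|---|---|---|---|---|
| $\{1\}$ | $(8,2,2,1,1)$ | 8 | 8 | 0 |
| $\{4,2,3\}$ | $(1,3,2,3,1)$ | 8 | 6 | 2 |
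| $\{4,2,5\}$ | $(1,3,2,3,2)$ | 8 | 6 | 2 |

Table 1: Path-induced scenarios for the example project (dummies omitted).

In the first row, activity 1 alone takes $8$ time units, and $X$ achieves this makespan. In the other rows, activities 2 and 4 cannot overlap and together take $6$ time units, a makespan achieved by the sufficient selection $\{(2,4),(1,5),(5,3)\}$. Hence $\rho^{\max}(X)=2$, in agreement with Section 3.6 of [2].

## 6 Summary and conclusions

We have proved the extreme-scenario theorem of Artigues et al. for the absolute regret of ES-policies by comparing two paths in two scenarios. The proof uses only that the durations vary independently between attained bounds, and that each policy's makespan is the largest total duration over a fixed family of activity sets. It shows in addition that a worst case can always be found among the scenarios induced by the policy's own paths.

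## Appendix

This appendix is not needed for the theorem as formulated with (1). Let $\sigma(\mathbf p)$ be the least makespan of a precedence- and resource-feasible schedule $\mathbf s\ge\mathbf 0$, where activity $i$ holds its resources during $[s_i,s_i+p_i)$. We verify directly, allowing zero durations, that an extreme scenario also maximizes $s_{n+1}(X,\mathbf p)-\sigma(\mathbf p)$.

Given $\mathbf p$, take an optimal schedule $\mathbf s$ and put

$$
V^+=\{i\in V:p_i>0\},\qquad Y=\{(i,j)\in V^+\times V^+: s_i+p_i\le s_j\}\setminus E .
$$

Starting times do not decrease along the arcs of the acyclic relation $E$, and they increase strictly along those of $Y$. Hence $G(V,E\cup Y)$ is acyclic. Since $\mathbf s$ respects all its arcs, each of its paths has length at most $\sigma(\mathbf p)$ under $\mathbf p$.

Let $C$ be the intersection of $V^+$ with a longest path of $X$ under $\mathbf p$, and let $\mathbf q=\mathbf p^C$. Then $\mathbf p(C)=s_{n+1}(X,\mathbf p)$ and $\mathbf q(C)\le s_{n+1}(X,\mathbf q)$, and $\mathbf q$ vanishes outside $V^+$.

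Activities that run simultaneously in the earliest-start schedule of $Y$ under $\mathbf q$ therefore lie in $V^+$, and no two of them are joined by an arc of $E\cup Y$. In $\mathbf s$ they overlap pairwise, so all of them are running at the latest of their starting times. They thus respect the resource availabilities, and the earliest-start schedule is feasible.

A longest path $D$ of $Y$ under $\mathbf q$ consequently satisfies $\mathbf p(D)\le\sigma(\mathbf p)$ and $\mathbf q(D)\ge\sigma(\mathbf q)$. The chain (2) then holds with $\sigma$ in place of $s^*_{n+1}$, and the conclusion follows as before.
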